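# Spatial Ambiguity Identifies Objects: A Sharp Threshold for Generic Multi-View Slot Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Occlusion and view ambiguity are usually treated as obstacles to identifying object representations. We prove that they can be the reason objects are identifiable. We study noiseless models in which each view keeps a smooth partial description of each object, and an unknown map, locally invertible almost everywhere, mixes these descriptions into an image. The learner is any Lipschitz multi-view slot autoencoder with zero loss whose content code has the dimension of the scene. Objects may be dependent, and the decoder needs no additive or compositional structure. Suppose that $V$ fixed views each keep $m$ of an object's $d\ge2$ degrees of freedom and together determine it locally. For generic view maps, the slots must recover the objects **if and only if $m<d<Vm$**. We also give the generic threshold for unequal views, an exact criterion for regular smooth models and smooth learners, and stability results. For generic moving cameras whose viewpoint is locally determined by the image, at most one more view identifies the objects without annotations. Given enough objects, it also identifies the viewpoint.

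## 1 Introduction

Object-centric learning (OCL) aims to describe a scene by a set of slots, one per object (Locatello et al., 2020). Such a description supports reasoning only if the slots really correspond to objects. A code that spreads every object over every slot can reconstruct images equally well, so something in the data or the model must exclude it.

Kori, Toni and Glocker (2025) raised this question under *spatial ambiguities*: an object may be partly hidden, or different objects may look alike from one viewpoint. Their model, VISA, combines view-specific slots into view-invariant content. Their analysis uses a Gaussian mixture prior, a weakly injective piecewise affine decoder, and *viewpoint sufficiency*, which asks that the views jointly reveal the scene. They leave a closer study of the last assumption open. Resolving ambiguity, however, only recovers the scene as a whole. It does not explain why the scene should be divided into its objects.

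We show that the ambiguity can supply this division. When several partial views of an object are redundant, they satisfy constraints, and each constraint involves only that object. A model that predicts each view slot by slot must factorise these constraints. We prove that, generically, the objects are the only possible factors. For the models and learners of Section 4, our contributions are:

(i) **A sharp threshold.** For generic view maps, objects are identifiable exactly when, for each object, the views that leave it ambiguous supply more coordinates than it has degrees of freedom (Theorem 5.3). The number of views needed does not grow with the number of objects. The result is stable under uniform bounds on the learner (Theorem 5.6).

(ii) **An exact criterion.** For regular smooth models and smooth learners, every failure comes from one object that splits or from two objects that can be sheared together (Theorem 5.4).

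(iii) **Unannotated viewpoints.** For generic moving cameras, under explicit dimension conditions, zero loss forces view-invariant content, object slots, and view codes that transfer between scenes (Theorem 5.7).

(iv) **A concrete geometry.** Two or more point objects seen by fixed pinhole cameras are identifiable exactly when there are at least five camera centres, not all coplanar (Theorem 6.1).

## 2 Related Works

**Identifiable object-centric learning.** Most guarantees restrict how slots combine in the decoder. Examples are disjoint pixel supports (Brady et al., 2023), additivity (Lachapelle et al., 2023), bounded interaction order (Brady et al., 2025), and the unifying criteria of Matthes et al. (2026). A nonlinear change of image coordinates generally destroys these conditions, but leaves ours intact. Mansouri et al. (2024) use pairs of scenes related by sparse perturbations. Kori et al. (2024, 2025) build on the affine identifiability of mixture priors (Kivva et al., 2022). Section 6 shows that passing from an affine map of all slots to a slot-wise map needs a further hypothesis.

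**Multiview nonlinear ICA.** Gresele et al. (2019) identify independent sources from component-wise noisy views. Von Kügelgen et al. (2021) and Yao et al. (2024) allow dependence and identify blocks of latent coordinates shared by views. Gao and Sick (2026) combine known visibility patterns with conditionally Gaussian dynamics. Our views need not share any coordinate, and we use neither independence nor dynamics. To our knowledge, no earlier result identifies objects at a sharp threshold in this generality.

**Rigidity of products.** Several proof ideas come from other areas. The fibres of our view maps form a web (Akivis and Goldberg, 2000). Comparing two factorisations through hybrid elements is classical (Chang et al., 1964). Counting Taylor coefficients to prove generic rigidity goes back to Poincaré (1907), and inverting a generic differential operator by another one is an idea of Gromov (1986). Lemma A.3 adapts the two-factor splitting theorem of Kleiner et al. (2024, Theorem 1.1) and its use of closed forms.

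## 3 Preliminaries

**Identifiable representations.** The $\sim_s$ equivalence of Kori et al. (2024) allows a permutation of the slots and one affine map applied to each slot. Our priors and decoders are nonparametric, so a nonlinear reparametrisation of each object is unavoidable. Definition 4.1 and Corollary 5.5 give the corresponding notions.

**Conventions.** A *box* is a product of bounded open intervals. *Smooth* means $C^\infty$, and "a.e." refers to Lebesgue measure. We write $A^+$ for the pseudoinverse and $j^rT(z)$ for the derivatives of $T$ at $z$ up to order $r$.

**Definition 3.1 (Genericity; cf. Hunt et al., 1992).** A property of smooth maps is *generic* if, for all sufficiently large $N$ and every smooth $T^0$, it holds for $T^0+P$ for a.e. polynomial map $P$ of degree at most $N$.

Our generic statements hold both when the objects have separate view maps and when they share them.

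## 4 Ambiguous-View Formalism

A scene is $c=(c_1,\dots,c_K)\in U=\prod_kU_k$, where $U_k\subset\mathbb R^{d_k}$ is a box and $d_k\ge2$. Put $n=\sum_kd_k$. The scene has any density that is positive on $U$. For a general open support, the results apply to each box inside it.

**View model.** View $v\in[V]$ keeps a smooth description $T_{v,k}(c_k)\in\mathbb R^{m_{v,k}}$ of object $k$, where $0\le m_{v,k}\le d_k$. The object is *hidden* if $m_{v,k}=0$ and *ambiguous* if $m_{v,k}<d_k$. The cameras are fixed and unknown until Theorem 5.7.

**Mixing function.** The images are

$$x^v=f_v(T_v(c)),\qquad T_v(c)=\big(T_{v,1}(c_1),\dots,T_{v,K}(c_K)\big).\tag{1}$$

Each $f_v$ is locally Lipschitz, and is bi-Lipschitz near a.e. point. Every pixel may depend on every object. The rendering map $f_v\circ T_v$ may be nowhere locally injective.

**Viewpoint-specific slots and content.** A *learner* with $L$ slots consists of the following locally Lipschitz maps:

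- encoders $e_v=(e_{v,1},\dots,e_{v,L})$, giving view-specific slots of any size;
- an aggregator $\hat c=g(x^1,\dots,x^V)\in\prod_l\mathbb R^{\hat d_l}$, where $\hat d_l\ge1$ and $\sum_l\hat d_l=n$;
- slot-wise view maps $\hat T_v(\hat c)=(\hat T_{v,l}(\hat c_l))_{l\le L}$;
- decoders $\hat f_v$.

As in VISA, the view acts on each content slot separately. Unlike in VISA, this action may lose information.

**Training objective.** The loss is

$$\mathcal L=\sum_v\mathbb E\Big[\|\hat f_v(e_v(x^v))-x^v\|^2+\|e_v(x^v)-\hat T_v(\hat c)\|^2\Big].\tag{2}$$

Write $\hat c=\Phi(c)$ and $E_v=e_v\circ f_v$. The learner is *exact* on a box if, on that box,

$$\hat f_v\circ E_v\circ T_v=f_v\circ T_v,\qquad E_v\circ T_v=\hat T_v\circ\Phi\qquad(v\in[V]).\tag{3}$$

By continuity, $\mathcal L=0$ means exactness on $U$. Any model of the form (1) with the same image law and latent dimension, and with bi-Lipschitz $f_v$ and $(T_v)_v$, yields an exact learner by inversion. Our results therefore include identifiability between such generative models.

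**Definition 4.1 (Object identifiability).** A content map is *object-aligned* if there is a partition $S_1,\dots,S_L$ of $[K]$ with $\hat c_l=h_l(c_{S_l})$. Model (1) is *object-identifiable* if every learner that is exact on a box $W\subseteq U$ is object-aligned on $W$.

Under Assumption 5.1 below, $\Phi$ is bi-Lipschitz near a.e. scene (Lemma 5.2). Hence each $S_l$ is nonempty and each $h_l$ is locally invertible a.e. The $h_l$ are injective if the images determine the scene. In particular $L\le K$, and if $L=K$ each slot holds exactly one object.

**Representation matching.** A learner may also choose, for each scene, among finitely many branches of the above form. This covers slot matchings, camera labels and visibility flags. At zero loss, the closed sets on which the branches satisfy (3) cover $U$, so their interiors have dense union. Our identifiability results apply on every box in those interiors. Likewise, if the true visibility pattern changes with the scene, they apply on every box where (1) holds.

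## 5 Theoretical Analysis

Call a scene *regular* if every $T_{v,k}$ is a submersion at $c_k$, every $(T_{v,k})_v$ is an immersion at $c_k$, and every $f_v$ is bi-Lipschitz near $T_v(c)$. Regular scenes form an open set.

**Assumption 5.1 (Viewpoint sufficiency).** Almost every scene is regular.

For generic view maps this holds exactly when $\sum_vm_{v,k}\ge d_k$ for all $k$. We assume it throughout for fixed cameras. Full proofs are in Appendix A.

Let $\Pi_l$ be the coordinate projector onto content slot $l$. Define

$$P_l(c)=D\Phi(c)^{-1}\,\Pi_l\,D\Phi(c).$$

This matrix extracts the part of a small change of scene that the learner assigns to slot $l$.

**Lemma 5.2 (Slot projectors descend to views).** *For an exact learner, $\Phi$ and the $E_v$ are bi-Lipschitz near each regular scene and its views. On such a neighbourhood there are bounded Borel matrix fields $Q_{v,l}$ with*

$$DT_v(c)\,P_l(c)=Q_{v,l}(T_v(c))\,DT_v(c)\quad\text{a.e.}\tag{4}$$

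**Theorem 5.3 (Sharp threshold).** *Fix dimensions with $\sum_vm_{v,k}\ge d_k$ for all $k$. For generic view maps, and for all mixing functions and scene densities as in Section 4, the model is object-identifiable if and only if*

$$\sum_{v:\;m_{v,k}<d_k}m_{v,k}\;>\;d_k\qquad\text{for every }k.\tag{5}$$

*Moreover:*

(a) *If two objects violate (5), identifiability fails even for learners with the correct number and sizes of slots.*

(b) *If object $k$ satisfies its inequality, then whatever the other objects do, near each regular scene $c_k$ is a function of a single slot of any exact learner.*

With $d_k=d$ and $m_{v,k}=m$, condition (5) is $m<d<Vm$. For $0<m<d$, the number of views needed is therefore exactly $\lfloor d/m\rfloor+1$.

> **Example: sufficiency and redundancy.** Let $d=6$. Two generic views with $m=3$ locally determine the scene, but do not identify its objects. Three such views do, as do two views with $m=4$. No number of unambiguous views, with $m=6$, is enough.

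> **Intuition: sharp threshold.** If a slot mixes objects $j$ and $k$, its projector turns a motion of $j$ into a motion of $k$. By (4), that motion must preserve what each view cannot distinguish. Such a symmetry is described by functions of fewer than $d$ variables. Once the ambiguous views are redundant, these functions must satisfy an equation in all $d$ variables, and generically they cannot.

*Proof sketch.* The blocks of $P_l$ solve linear differential equations determined by single objects. A count of Taylor coefficients gives differential identities that force the off-diagonal blocks to vanish and the diagonal blocks to be scalar. These identities apply to distributions, so they cover Lipschitz learners. A closed-form argument prevents the slot assignment from switching between scenes. Below the threshold, the views are coordinate projections in a suitable chart, and the coordinates can be regrouped.

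Particular view maps need not be generic. The following two local obstructions decide the smooth case.

- Object $k$ *splits* if, near some state, it has a chart $(z',z'')$, with both parts of positive dimension, such that for each $v$ the map $T_{v,k}$ and some smooth pair $(T_v'(z'),T_v''(z''))$ are smooth functions of each other.
- A *shear* of $k$ by $j\ne k$ is a smooth map $\psi(a,z)$, defined near some $(a_0,z_0)\in U_j\times U_k$, such that $\psi(a_0,z)=z$, $\partial_a\psi(a_0,z_0)\ne0$, and, for smooth maps $\psi_v$,

$$T_{v,k}(\psi(a,z))=\psi_v\big(T_{v,j}(a),T_{v,k}(z)\big)\qquad(v\in[V]).$$

**Theorem 5.4 (Exact criterion).** *Suppose that the $f_v$ are smooth and every scene is regular. The model is object-identifiable among smooth learners if and only if no object splits and no pair of objects admits a shear.*

> **Intuition: exact criterion.** A shear lets one object move another in a way that each view can reproduce from its own information. Any entanglement of many objects already shows up in one object or in a pair.

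*Proof sketch.* Move object $j$, keep the resulting change in one slot only, and decode. The effect on object $k$ is a shear unless the corresponding block of $P_l$ vanishes.

For unordered objects we obtain the nonlinear counterpart of $\sim_s$.

**Corollary 5.5 (One shared object map).** *Let scenes range over an open permutation-invariant set $\mathcal C\subset(\mathbb R^d)^K$ whose nonempty slices $\{c\in\mathcal C:c_1=a\}$ are connected. Let the model be object-identifiable on each box in $\mathcal C$. Suppose that a learner outputs a multiset of $K$ slots, unchanged by relabelling the objects, which near each scene can be ordered to give an exact learner. Then a single map $h$ satisfies $\{\hat c_1,\dots,\hat c_K\}=\{h(c_1),\dots,h(c_K)\}$ on $\mathcal C$.*

**Theorem 5.6 (Stability).** *Take generic view maps satisfying (5), and fix the learner's dimensions.*

(a) *Consider learners whose maps are $\Lambda$-Lipschitz and have norm at most $\Lambda$ at the origin. Suppose that their empirical losses on a growing i.i.d. sample tend to zero. Almost surely, every subsequence of their content maps has a further subsequence converging locally uniformly to an object-aligned map.*

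(b) *Let the $f_v$ be smooth and the density continuous. Almost every scene has a box neighbourhood $W$ with the following property. For each $\theta\in(0,1)$ there is an $r$, and for each $\Lambda$ there are $C,\varepsilon_0>0$, such that every learner with $C^r$ norms at most $\Lambda$ and $\mathcal L\le\varepsilon^2\le\varepsilon_0^2$ admits a partition $(S_l)$ with*

$$\sup_W\|\partial\hat c_l/\partial c_k\|\le C\varepsilon^\theta\qquad(k\notin S_l).$$

**Moving cameras.** Now let each image have its own unobserved viewpoint $w_v$ in a box $\Omega\subset\mathbb R^p$:

$$x^v=f\big(w_v,T_1(w_v,c_1),\dots,T_K(w_v,c_K)\big).\tag{6}$$

Here $d_k=d$, each $T_k$ is smooth with values in $\mathbb R^m$, and $f$ is as in Section 4. Thus the image locally determines the viewpoint, in an unknown way. The tuple $(w_1,\dots,w_V,c)$ has a positive density on $\Omega^V\times U$.

The learner has $K$ content slots of size $d$ and a shared encoder $e=(e_0,e_1,\dots,e_K)$, with view code $\hat w_v=e_0(x^v)\in\mathbb R^p$. Its maps are locally Lipschitz. It is exact if $\hat f(e(x^v))=x^v$ and $e_l(x^v)=\hat T_l(\hat w_v,\hat c_l)$ for all $v$ and $l\ge1$.

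**Theorem 5.7 (Invariance and viewpoint identification).** *Let $m<d\le(V-1)m$. For generic $T_k$, every exact learner satisfies $\hat c_{\sigma(k)}=h_k(c_k)$ for a permutation $\sigma$. If also $(K-1)m(d-m)\ge p$, then $\hat w_v=\phi(w_v)$. The maps $h_k$ and $\phi$ are locally invertible a.e.*

Under both conditions, decoding one scene's content with another scene's view code gives exactly the first scene from the second viewpoint. The theorem uses at most one more view than Theorem 5.3, and no more when $m$ divides $d$.

> **Intuition: viewpoint identification.** A viewpoint determines the directions in which each object can change unseen. Once the objects are identified, those directions determine the viewpoint. If any $K-1$ objects suffice for this, the view code cannot depend on the remaining one.

## 6 Case Studies

**Case study 1: mixture priors.** Let $K\ge3$ objects share linear view maps that jointly determine each object. Write $\bar c$ for the mean of the $c_k$. The reflection $c_k\mapsto c_k-2\bar c$ is orthogonal, commutes with permutations, and induces the same reflection on each view. It preserves the class of permutation-symmetric Gaussian mixtures with isotropic components. Absorbing it into injective piecewise affine $f_v$ keeps them injective and piecewise affine. The two models generate the same images, yet every new slot depends on every object. Viewpoint sufficiency and a mixture prior therefore do not by themselves imply $\sim_s$ equivalence.

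**Case study 2: pinhole cameras.** Here $d=3$ and $m=2$, so two views suffice to triangulate. Perspective projection is not generic, and identifying objects takes more views.

**Theorem 6.1 (Five cameras).** *Let $K\ge2$ point objects range over boxes in front of $V\ge2$ fixed pinhole cameras with distinct centres, and let $T_{v,k}$ be the projection of camera $v$. For all mixing functions as in Section 4, the model is object-identifiable if and only if $V\ge5$ and the centres are not all coplanar.*

## 7 Conclusion & Discussion

In a generic multi-view slot model, viewpoint sufficiency recovers the scene, while redundancy among *ambiguous* views recovers its division into objects. The second step needs no independence and no compositional decoder. It suggests placing the loss of information in a slot-wise view map and leaving the decoder flexible.

**Limitations & future work.** The images are noiseless, information is lost object by object, and the content bottleneck must match the scene dimension. An attribute that every view shows and that affects nothing else, such as an idealised uniform colour, splits off. Binding it to its object requires another cue. With discrete matching we obtain only local alignment on a dense open set. We do not know whether the extra view in Theorem 5.7 is necessary. The stability constants are not explicit, and we give no optimisation guarantee or experiments.

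## Appendix A: Proofs

We use Rademacher's theorem, invariance of domain and the extension theorem for Lipschitz maps. Preimages of null sets are null under submersions and under bi-Lipschitz maps between equal dimensions. Projections of semialgebraic sets are semialgebraic and have no larger dimension. A semialgebraic set with fibres of dimension at most $b$ over a base of dimension $a$ has dimension at most $a+b$ (Bochnak et al., 1998).

We write $P_l^{kj}$ for the block of $P_l$ that maps object $j$'s coordinates to object $k$'s.

### A.1 Auxiliary lemmas

**Lemma A.1 (Generic jets).** *Let $z_1(a),\dots,z_J(a)$ depend continuously on a parameter $a$ in a box, and be distinct for a.e. $a$. Let $\mathcal G$ be a Borel set of full measure of $J$-tuples of $r$-jets. For generic $T$, we have $(j^rT(z_i(a)))_i\in\mathcal G$ for a.e. $a$.*

*Proof.* Polynomials of large enough degree interpolate arbitrary $r$-jets at any $J$ distinct points. For a.e. fixed $a$, the map from the perturbation to these jets is therefore affine and onto, so the bad perturbations form a null set. Apply Fubini's theorem. ∎

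**Lemma A.2 (Realisation).** *Near a regular scene, let $\Phi$ be a local diffeomorphism into $\prod_l\mathbb R^{\hat d_l}$. Let $\hat T_v$ be smooth slot-wise maps such that $T_v$ and $\hat T_v\circ\Phi$ are smooth functions of each other. Then $\Phi$ is the content map of a learner that is exact on a small box. The learner can be taken smooth if the $f_v$ are smooth.*

*Proof.* Write $\hat T_v\circ\Phi=E_v\circ T_v$ and $T_v=E_v'\circ\hat T_v\circ\Phi$. The map $F=(f_v\circ T_v)_v$ is bi-Lipschitz near the scene. Set $e_v=E_v\circ f_v^{-1}$, $\hat f_v=f_v\circ E_v'$ and $g=\Phi\circ F^{-1}$, and take Lipschitz extensions. In the smooth case, use smooth local left inverses and cutoffs. ∎

**Lemma A.3 (No switching).** *Let $\Phi$ be locally Lipschitz on a box. Suppose that a.e. $D\Phi$ is invertible and each $P_l$ is block diagonal with scalar blocks $\chi_{lk}(c)I$. Then $\Phi$ is object-aligned.*

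*Proof.* The $P_l$ are idempotents with sum $I$, so $\chi_{lk}\in\{0,1\}$ and $\sum_l\chi_{lk}=1$. Assume $L\ge2$, the other case being trivial. Fix $l$, and let $A_S$ be the set where $\{k:\chi_{lk}=1\}=S$.

Since $\Pi_lD\Phi=D\Phi P_l$, on $A_S$ the matrix $D\Phi$ has two invertible diagonal blocks. One maps the objects in $S$ to slot $l$. The other maps the remaining objects to the remaining slots. The wedge product of the differentials of the coordinates of $\Phi_l$ is therefore

$$\omega=\sum_Sa_S\,dc_S,$$

where $dc_S$ is the volume form of the objects in $S$, and $a_S\ne0$ exactly on $A_S$, up to null sets.

We have $d\omega=0$ in distributions. Indeed, this holds for mollifications of $\Phi$, whose derivatives converge a.e. and locally boundedly. Because every $d_k\ge2$, the forms $dc_{k,i}\wedge dc_S$ with $k\notin S$ are linearly independent over all $(S,k,i)$. Hence $a_S$, and with it $\mathbf 1_{A_S}$, is a.e. a function of $c_S$ alone.

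The same argument for the remaining slots shows that $\mathbf 1_{A_S}$ is a.e. a function of $c_{S^c}$ alone. It is therefore a.e. constant, and so are the $\chi_{lk}$. They define a partition with $\partial\Phi_l/\partial c_k=0$ a.e. for $k\notin S_l$. For a locally Lipschitz map on a box, this gives $\Phi_l=h_l(c_{S_l})$. ∎

### A.2 Proof of Lemma 5.2

Take a small box $W$ around a regular scene. By (3), $\hat f_v\circ E_v=f_v$ on the open set $T_v(W)$. Since $f_v$ is bi-Lipschitz there, so is $E_v$. Consequently,

$$|c-c'|\le C\sum_v|T_v(c)-T_v(c')|\le C'\sum_v|\hat T_v(\Phi(c))-\hat T_v(\Phi(c'))|\le C''|\Phi(c)-\Phi(c')|.$$

Thus $\Phi$ is bi-Lipschitz. For a.e. $c$, all the maps in the second identity of (3) are differentiable at the relevant points, and $DE_v\,DT_v=D\hat T_v\,D\Phi$.

Let $\Pi_l'$ project onto view-specific slot $l$. Since $\hat T_v$ is slot-wise, $D\hat T_v\,\Pi_l=\Pi_l'D\hat T_v$. Therefore

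$$DE_v\,DT_v\,P_l=D\hat T_v\,\Pi_l\,D\Phi=\Pi_l'\,DE_v\,DT_v.$$

Multiplying by the left inverse $DE_v^+$ gives (4) with $Q_{v,l}=DE_v^+\Pi_l'DE_v$, set to zero where $E_v$ is not differentiable. Both $P_l$ and $Q_{v,l}$ are bounded. ∎

### A.3 Generic rigidity of one object

In this subsection $T_v$ denotes a view map of a single object with state $z\in\mathbb R^d$. Consider the equations

$$DT_v\,X=Y_v\circ T_v\quad\text{for all }v,\tag{7}$$

$$DT_v\,R=(Q_v\circ T_v)\,DT_v\quad\text{for all }v.\tag{8}$$

Here $X,Y_v$ are vector fields and $R,Q_v$ are matrix fields, all bounded and Borel. Call the object *rigid* if, on every open set, (7) a.e. forces $X=0$ a.e., and (8) a.e. forces $R^\circ=0$ a.e., where $R^\circ=R-(\operatorname{tr}R/d)I$.

Where $T_v$ is a submersion, let $Z_v=I-DT_v^+DT_v$, and let $\nabla_v=Z_v\nabla$ be the derivative along its fibres. Applying $\nabla_v$ entrywise, define

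$$\mathcal D_1X=\big(\nabla_v(DT_vX)\big)_v,\qquad \mathcal D_2R=\big(DT_v\,R\,Z_v,\ \nabla_v(DT_v\,R\,DT_v^+)\big)_v.$$

In a chart where $T_v$ is a coordinate projection, one sees that $\nabla_v$ annihilates every bounded function of $T_v$, in distributions. So (7) implies $\mathcal D_1X=0$, and (8) implies $\mathcal D_2R=0$.

**Lemma A.4.** *Let $1\le m_v<d$ and $M=\sum_vm_v>d$. There is an $N$ such that, for generic $T=(T_v)_v$, on an open set of full measure,*

$$X=\mathcal A_1\mathcal D_1X,\qquad R^\circ=\mathcal A_2\mathcal D_2R\tag{9}$$

*for all distributions $X,R$. The $\mathcal A_i$ are linear differential operators of order at most $N-1$ with smooth coefficients. In particular, the object is rigid.*

*Proof.* Call a jet of $T$ regular if each $DT_v$ is onto and $DT$ is injective. Such jets form an open set of full measure. At regular jets,

$$j^{N-1}(\mathcal D_iu)(z)=B_i\big(j^{N+1}T(z)\big)\,j^Nu(z),$$

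where the matrix $B_i$ has rational entries without poles. Let $\mathrm{ev}_1$ send $j^NX(z)$ to $X(z)$, and let $\mathrm{ev}_2$ send $j^NR(z)$ to $R^\circ(z)$. Call a regular jet *bad* if $\ker B_i\not\subseteq\ker\mathrm{ev}_i$ for some $i$. We first show that bad jets form a null set when $N$ is large.

*Step 1: a bad jet solves a truncated equation.* The matrices $B_i$ do not depend on the value of $T$. We may thus represent a bad jet by a polynomial

$$T(z)=Az+T^{(2)}(z)+\dots+T^{(N+1)}(z),$$

where superscripts denote homogeneous parts.

If $\nabla_vu=O(|z|^N)$, then in the chart used above $u$ agrees, up to $O(|z|^N)$, with a polynomial in $T_v$ of degree below $N$. Using also $I=DT_v^+DT_v+Z_v$, we find that one of the following holds modulo $O(|z|^N)$:

$$\text{(I)}\quad DT\,X\equiv Y(T),\ \ X(0)\ne0;\qquad\qquad\text{(II)}\quad DT\,R\equiv Q(T)\,DT,\ \ R^\circ(0)\ne0.$$

Here $Y(T)=(Y_v(T_v))_v$ and $Q(T)=\operatorname{diag}(Q_v(T_v))$, and $Y_v,Q_v$ are polynomials of degree below $N$ in $m_v\le d-1$ variables. So $Y$ and $Q$ have $O(N^{d-1})$ coefficients.

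*Step 2: count the constraints on $T$.* Fix $A$, and fix $Y$ or $Q$. Since $M>d$, there are a row vector $\lambda$ and a column vector $b$ with $\lambda A=0$ and $\lambda b=1$.

In case (I), the constant term determines $X(0)$, because $A$ is injective. For $1\le r<N$, the terms of degree $r$ express

$$AX^{(r)}+DT^{(r+1)}X(0)$$

in terms of $Y$, $T^{(\le r)}$ and $X^{(<r)}$. By induction, $X^{(<r)}$ is determined by $Y$ and $T^{(\le r)}$. These data therefore prescribe the scalar polynomial $\lambda\,DT^{(r+1)}X(0)$.

For $T^{(r+1)}=b\varphi$, this polynomial is the derivative of $\varphi$ in the nonzero direction $X(0)$. Such a derivative maps onto the homogeneous polynomials of degree $r$. Thus $T^{(r+1)}$ is confined to an affine subspace of codimension $\binom{r+d-1}{d-1}$.

In case (II), the same induction determines $R(0)$ and prescribes

$$AR^{(r)}+DT^{(r+1)}R(0)-Q(0)DT^{(r+1)}.$$

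Since $R(0)$ is not scalar, there is a $\xi$ for which $\xi$ and $R(0)\xi$ are independent. Multiply by $\lambda$ on the left and by $\xi$ on the right. For $T^{(r+1)}=b\varphi$, the result is the derivative of $\varphi$ in the direction

$$R(0)\xi-\big(\lambda Q(0)b\big)\xi\ne0.$$

We obtain the same codimension.

Summing over $r$, the admissible $T$ for fixed $A$ and fixed $Y$ or $Q$ have codimension at least $\binom{N-1+d}{d}-1$. The admissible pairs $(T,Y)$ and $(T,Q)$ form semialgebraic sets. Projecting to $T$, the bad jets have codimension at least

$$\binom{N-1+d}{d}-1-O(N^{d-1}),$$

which is positive for large $N$.

*Step 3: build the operators.* Let $\mathcal G$ be the set of regular jets at which both $B_i$ have their maximal rank. It is open and has full measure, and $B_i^+$ is smooth on it. The identity $\mathrm{ev}_i=\mathrm{ev}_iB_i^+B_i$ holds off the bad set, hence on all of $\mathcal G$ by continuity.

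By Lemma A.1, for generic $T$ the open set $\{z:j^{N+1}T(z)\in\mathcal G\}$ has full measure. On it, put $\mathcal A_i=\mathrm{ev}_i\,B_i^+\,j^{N-1}$. Then (9) is an identity between differential operators with smooth coefficients, so it holds for distributions. ∎

### A.4 Proof of Theorem 5.3

Lemma A.1 gives Assumption 5.1. Each object satisfying its inequality in (5) is rigid, by Lemma A.4 applied to its views with $0<m_{v,k}<d_k$.

**Sufficiency.** Let object $k$ be rigid, and work on a small box of regular scenes. Block $(k,j)$ of (4) reads

$$DT_{v,k}(c_k)\,P_l^{kj}(c)=Q_{v,l}^{kj}(T_v(c))\,DT_{v,j}(c_j).\tag{10}$$

Freeze all objects except $k$. By Fubini's theorem, for a.e. frozen value, (10) holds for a.e. $c_k$. If $j\ne k$, the right side depends on $c_k$ only through $T_{v,k}(c_k)$, so each column of $P_l^{kj}$ solves (7). If $j=k$, then $P_l^{kk}$ solves (8). Rigidity gives

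$$P_l^{kj}=0\quad(j\ne k),\qquad P_l^{kk}=\chi_{lk}I\qquad\text{a.e.}\tag{11}$$

Countably many such boxes cover the regular scenes. If all objects are rigid, Lemma A.3 proves alignment.

**Necessity and (a).** Suppose that object $k$ violates (5). By Lemma A.1, its ambiguous views jointly form a submersion at a.e. state. Near such a state, complete their coordinates to a chart. Each ambiguous view then reads a subset of the coordinates, and each other view is a local diffeomorphism of all of them.

By Lemma A.2, any distribution of these coordinates among slots gives an exact learner on a small box. Since $d_k\ge2$, we can place them in two slots, which violates alignment. If two objects violate (5), exchange one coordinate between them. This preserves the number and sizes of the slots, and again violates alignment.

**Part (b).** On a small box in slot space, let $\gamma$ be component $k$ of the local inverse $\Phi^{-1}$. Equation (11) gives $D\gamma\,\Pi_l=\chi_{lk}D\gamma$, and a.e. exactly one $\chi_{lk}$ equals $1$ while the others vanish. For the first two coordinates of $\gamma$, we thus have

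$$d\gamma_1\wedge d\gamma_2=\sum_l\omega_l,$$

where $\omega_l$ contains only differentials of slot $l$, and a.e. exactly one $\omega_l$ is nonzero.

This form is closed, as in Lemma A.3. In its exterior derivative, the terms with two differentials from slot $l$ and one from another slot come only from $\omega_l$. Hence $\omega_l$ depends only on $\hat c_l$. The sets $\{\omega_l\ne0\}$ are a.e. disjoint and depend on different slots, so only one has positive measure. Thus $\gamma$ depends only on that slot. ∎

### A.5 Proof of Theorem 5.4

If an object splits, Lemma A.2 gives a smooth exact learner that stores it in two slots.

Given a shear, let $\Phi$ replace $c_k$ by $\psi(c_j,c_k)$, and take $\hat T_v=T_v$. The induced change of view $v$ is $(s_j,s_k)\mapsto(s_j,\psi_v(s_j,s_k))$. Both changes are local diffeomorphisms, because $\psi(a_0,\cdot)$ and $\psi_v(T_{v,j}(a_0),\cdot)$ are identities. Lemma A.2 gives an exact learner in which two slots depend on $c_j$.

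Conversely, assume that neither obstruction occurs, and take a smooth exact learner. By Lemma 5.2, $\Phi$ is a local diffeomorphism and each $E_v$ has a smooth local left inverse. Fix a scene, a slot $l$ and objects $j\ne k$. Write $(c_j,c_k)=(a,z)$, with base value $(a_0,z_0)$, and freeze the other objects. Let $-l$ denote the remaining slots, and define

$$H(a,z)=\Phi^{-1}\big(\Phi_l(a,z),\Phi_{-l}(a_0,z)\big).$$

By (3),

$$E_v\big(T_v(H(a,z))\big)=\big(E_{v,l}(T_v(a,z)),\,E_{v,-l}(T_v(a_0,z))\big).$$

So $T_v\circ H$ is a smooth function of $T_{v,j}(a)$ and $T_{v,k}(z)$. Component $k$ of $H$ equals $z$ when $a=a_0$, and its $a$-derivative at the base point is $P_l^{kj}$. Since there is no shear, $P_l^{kj}=0$.

Each $P_l^{kk}$ is now a continuous idempotent, so it has constant rank. Suppose that this rank is neither $0$ nor $d_k$. As functions of $c_k$, the maps $\Phi_l$ and $\Phi_{-l}$ have constant rank, and their differentials have the complementary kernels $\ker P_l^{kk}$ and $\operatorname{im}P_l^{kk}$. The constant rank theorem gives a chart $(z',z'')$ with $\Phi_l=\alpha(z')$ and $\Phi_{-l}=\beta(z'')$. Then

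$$E_v\circ T_v=\big(\hat T_{v,l}(\alpha(z')),\,\hat T_{v,-l}(\beta(z''))\big),$$

so object $k$ splits, a contradiction. Hence $P_l^{kk}\in\{0,I\}$, and Lemma A.3 applies. ∎

### A.6 Proof of Corollary 5.5

Locally the output is $\{h_1(c_1),\dots,h_K(c_K)\}$, with each $h_k$ continuous and locally injective on a dense set. Let $(h_k')$ be another such description on the same box, and freeze all objects except $k$. For a dense set of $c_k$, the value $h_k(c_k)$ avoids the finitely many $h_j'(c_j)$ with $j\ne k$, so it equals $h_k'(c_k)$. By continuity, $h_k=h_k'$.

Thus $H_k(c)=h_k(c_k)$ is well defined on $\mathcal C$ and locally independent of the other objects. Connectedness of the slices gives $H_1(c)=h(c_1)$. Invariance under relabelling, together with the uniqueness just proved, gives $H_k(c)=h(c_k)$. ∎

### A.7 Proof of Theorem 5.6

**(a)** By the Arzelà–Ascoli theorem, any subsequence has a further subsequence along which all the learner's maps converge locally uniformly. Suppose that a residual of the limit has norm above $2\delta>0$ on a closed rational ball $B\subset U$. By the strong law, applied simultaneously to all such balls, the empirical losses have lower limit at least $\delta^2\Pr(B)>0$. So the limit is exact, and Theorem 5.3 applies.

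**(b)** Choose $W$ with compact closure in the open set of regular scenes where (9) holds for every object. The two residuals in (3) are $O(\varepsilon)$ in $L^2(W)$ and bounded in $C^r(W)$. The Gagliardo–Nirenberg inequality

$$\|u\|_{C^{N+1}}\le C\|u\|_{L^2}^{\vartheta}\|u\|_{C^r}^{1-\vartheta},\qquad\vartheta=\frac{r-N-1}{r+n/2},$$

makes them $O(\varepsilon^\theta)$ in $C^{N+1}(W)$ when $r$ is large. Here $N$ is the largest of the values in Lemma A.4.

For small $\varepsilon$, differentiating the first residual bounds the least singular value of $DE_v$ from below. Differentiating the second, $\rho_v=E_v\circ T_v-\hat T_v\circ\Phi$, then does the same for $D\Phi$. The calculation in A.2 now gives (4) with the additional term

$$DE_v^+\big(D\rho_v\,P_l-\Pi_l'\,D\rho_v\big),$$

which is $O(\varepsilon^\theta)$ in $C^N(W)$. Apply (9) to the blocks, as in (10). This gives

$$P_l=\operatorname{diag}(\chi_{lk}I)+O(\varepsilon^\theta)$$

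with continuous scalars $\chi_{lk}$.

Idempotence places each $\chi_{lk}$ within $O(\varepsilon^\theta)$ of $0$ or $1$, and the choice is constant on the connected set $W$. Since $\sum_lP_l=I$, these choices define a partition. The bound follows from $\Pi_lD\Phi=D\Phi P_l$. ∎

### A.8 Proof of Theorem 5.7

Put $E=e\circ f$ and

$$y(w,c)=\big(w,(T_k(w,c_k))_k\big),\qquad\hat y(\hat w,\hat c)=\big(\hat w,(\hat T_l(\hat w,\hat c_l))_l\big).$$

Write $\hat w_v=\eta(w_v,c)$. Exactness gives

$$E(y(w_v,c))=\hat y(\hat w_v,\hat c).\tag{12}$$

By Lemma A.1, the following hold on an open set of full measure: each $\partial_{c_k}T_k(w_v,c_k)$ is onto, for each $k$ any $V-1$ of these maps are jointly injective, and $f$ is bi-Lipschitz near each $y(w_v,c)$. As in A.2, $E$ is then bi-Lipschitz there too. All local arguments below take place in this set.

**Invariance.** Let $q=(w_1,\dots,w_{V-1},c)$ range over a small box, and set $\Theta_{w_V}(q)=(\hat w_1,\dots,\hat w_{V-1},\hat c)$. The first $V-1$ equations in (12) say that $G\circ\Theta_{w_V}=H$, where $G$ and $H$ do not depend on $w_V$ and $H$ is injective. Hence $\Theta_{w_V}$ is injective, and it is open by invariance of domain.

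For $w'$ near $w_V$ we can therefore write $\Theta_{w'}(q)=\Theta_{w_V}(q')$. Applying $G$ gives $q'=q$. So $\partial\hat c/\partial w_V=0$ a.e., and likewise for the other views. Since $\hat c$ is locally Lipschitz, $\hat c=\Phi(c)$.

**Objects.** As in A.2, the map $(w_{1:V},c)\mapsto(\hat w_{1:V},\hat c)$ is locally bi-Lipschitz. Its differential is block triangular. Hence $\Phi$ and $\Gamma(w,c)=(\eta(w,c),\Phi(c))$ have invertible differentials a.e., and the chain rule gives $DE\,Dy=D\hat y\,D\Gamma$ a.e.

Let $\mathcal N_k=\ker\partial_{c_k}T_k$ and $\hat{\mathcal N}_l=\ker\partial_{\hat c_l}\hat T_l$. Comparing kernels,

$$D\Phi(c)\bigoplus_k\mathcal N_k(w,c_k)=\bigoplus_l\hat{\mathcal N}_l(\hat w,\hat c_l).\tag{13}$$

The right side is preserved by $\Pi_l$. Thus $P_l^{kj}(c)\,\mathcal N_j(w,c_j)\subseteq\mathcal N_k(w,c_k)$ for a.e. $(w,c)$.

Since $0<d-m<d$, only scalars preserve every subspace of dimension $d-m$, and only zero maps every such subspace into every other. These are linear conditions on a finite-dimensional space of matrices, so finitely many subspaces, or pairs of subspaces, already force each conclusion. Let $J$ be enough for both.

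The condition $B\ker A\subseteq\ker A'$ reads $A'B(I-A^+A)=0$, which is rational in the full-rank matrices $A,A'$. So almost every choice of $J$ matrices, or $J$ pairs, forces the same conclusion. By Lemma A.1, this applies to the kernels at a.e. scene and a.e. $J$-tuple of viewpoints. Hence $P_l$ is a.e. block diagonal with scalar blocks. Lemma A.3 gives $\hat c_k=h_k(c_k)$ after relabelling. The $h_k$ are locally invertible a.e., as follows from the first paragraph of the next step.

**Viewpoints.** By (12), the map $(w,c)\mapsto(\eta(w,c),c)$ is locally bi-Lipschitz, and therefore open. Write its local inverse as $w=\omega(\hat w,c)$. Holding all the $\hat w_v$ fixed in this way shows that $\Phi$ itself is locally bi-Lipschitz.

On a small box, (13) gives

$$\mathcal N_k(\omega(\hat w,c),c_k)=Dh_k(c_k)^{-1}\,\hat{\mathcal N}_k(\hat w,h_k(c_k))\quad\text{a.e.}$$

The left side is continuous, and the right side depends only on $(\hat w,c_k)$. So the left side is independent of $c_j$ for $j\ne k$.

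The map $w\mapsto(\mathcal N_k(w,c_k))_{k\ne j}$ takes values in a product of Grassmannians of dimension $(K-1)m(d-m)\ge p$. Its differential can be prescribed freely through the derivatives $\partial_w\partial_{c_k}T_k$. By Lemma A.1 it is an immersion, hence locally injective, on an open set of full measure.

There $\omega$ is locally independent of each $c_j$, and therefore so is $\eta$. Thus $\partial_c\eta=0$ a.e. Since $\eta$ is locally Lipschitz, $\eta=\phi(w)$, with local inverse $\omega$. ∎

### A.9 Proof of Theorem 6.1

If four centres are not coplanar, choose projective coordinates $[1:z_1:z_2:z_3]$ that place them at the origin and at the three points at infinity on the axes. Off a null set, use the local coordinates $y_i=\log|z_i|$. The rays of these four cameras then have the constant directions

$$(1,0,0),\quad(0,1,0),\quad(0,0,1),\quad(1,1,1).\tag{14}$$

**Necessity.** If all centres are coplanar, send their plane to infinity, so that the rays of each camera become parallel. Otherwise, if $V\le4$, then $V=4$ and we use (14). In both cases, near a.e. point there are coordinates in which each view is a linear map, common to all objects, followed by a local diffeomorphism. In these coordinates, replace the first object by the sum of the first two. By Lemma A.2 this gives an exact learner that is not aligned.

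**Sufficiency.** By (4), $P_l$ preserves $\ker DT_v$. So $P_l^{kj}$ maps the direction of camera $v$'s ray through $c_j$ into that of its ray through $c_k$. By (14), $P_l^{kj}=\lambda_{kj}I$ in the coordinates $y$.

A fifth centre $[b_0:b_1:b_2:b_3]$ has at least two nonzero entries. In the coordinates $y$, its ray through $z$ has direction

$$\big(b_0-b_1/z_1,\ b_0-b_2/z_2,\ b_0-b_3/z_3\big).$$

At least two of these three rational functions are linearly independent, so the direction is not constant. It therefore differs at $c_j$ and $c_k$ for a.e. scene, which forces $\lambda_{kj}=0$ for $j\ne k$. Block-diagonal matrices with scalar blocks keep this form under object-wise changes of coordinates. Lemma A.3 completes the proof. ∎
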